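# A Short Convergence Proof for Variable Sparsity Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main result of Aflalo et al. (2011): for every $1\le q\le\infty$, the `mirrorVSKL` algorithm solves the Variable Sparsity Kernel Learning (VSKL) problem to accuracy $\varepsilon$ in $O(n^{2+2/q^*}\log n_{\max}/\varepsilon^2)$ iterations. Here $n$ is the number of groups of kernels, $n_{\max}$ is the size of the largest group, and $q^*$ is the exponent conjugate to $q$. The difficult part of the original proof is the convergence of the inner block coordinate ascent. We derive it from one quadratic identity, which also gives uniqueness of the limit and a geometric rate. The algorithm and hypotheses are unchanged, and the proof allows the inner loop to be stopped early.

**Keywords:** multiple kernel learning, mixed norm, block coordinate ascent, mirror descent

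## 1. Introduction

This paper concerns multiple kernel learning with grouped kernels, in the formulation of Aflalo et al. (2011). Their algorithm, `mirrorVSKL`, has two loops. The outer loop updates the weights within each group by Mirror Descent (MD). The inner loop performs Block Coordinate Ascent (BCA), alternating between an SVM and a closed-form update of the group weights. Their convergence result has three parts:

- The dual problem has the same value as VSKL (their Theorems 2.3 and 2.4).
- BCA converges to the unique maximizer of the inner problem (their Proposition 3.4 and its proof).
- MD converges at the rate quoted in the abstract (their Sections 3.2 and 3.4).

All three are proved here and collected in Theorem 3.4.

The original proof derives the dual through two minimax theorems. For MD it combines the general theorem of Beck and Teboulle (2003) with Danskin's theorem, Pinsker's inequality and a Lipschitz estimate. Its longest part treats BCA in the manner of Tseng (2001). A computation with rational functions shows that the objective is constant on no segment, and a study of subsequences then identifies the limit.

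We know of no later proof for `mirrorVSKL` itself. The shortest argument we know for a comparable alternation is that of Kloft et al. (2011), who invoke the block Gauss–Seidel theorem (Bertsekas, 1999, Proposition 2.7.1; see also Grippo and Sciandrone, 2000). That theorem contains the subsequence argument, and it concludes only that cluster points are stationary. In the present problem one would still need joint concavity to reach optimality, and a uniqueness argument to obtain convergence of the iterates. General rate theorems (Mairal, 2013; Beck, 2015) require convexity and smoothness hypotheses to be verified first.

The proof below needs none of these steps. It rests on a simple observation: two vectors of group weights have the same norm, so their coordinate ratios lie on both sides of $1$. After completing a square, this shows that each round of BCA closes a fixed fraction of the optimality gap. Apart from elementary calculus and Hölder's inequality, the only outside result used is Lagrangian duality under affine constraints, which is needed already for an ordinary SVM.

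Several ingredients are borrowed. The weights of Lemma 2.1 are those of Micchelli and Pontil (2005), and deriving kernel learning duals from dual norms is standard (Kloft et al., 2011). The outer loop is handled by the classical exponential weights argument (Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006, Chapter 2). Lemma 3.2 is an inequality of the four-point type of Csiszár and Tusnády (1984); see also Léger and Aubin-Frankowski (2023). Testing a point on the segment towards the optimum is a device of Nesterov (2013), applied to surrogate methods by Mairal (2013). The contribution here is the direct proof of Lemma 3.2 and the resulting short analysis of BCA.

Section 2 states the formulation and derives its dual. Section 3 analyzes the two loops, and Section 4 concludes. Appendix A, which is not needed for Theorem 3.4, sharpens the estimate for decreasing step-sizes.

## 2. The VSKL Formulation

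Let $(x_i,y_i)$, $i=1,\dots,m$, be training data with $y_i\in\{-1,1\}$. We assume that both labels occur, since otherwise the problem is trivial. There are $n$ groups of kernels, and group $j$ has $n_j$ members. Kernel $(j,k)$ has a feature map $\phi_{jk}$ into a Hilbert space, and
$$(Q_{jk})_{ih}=y_iy_h\langle\phi_{jk}(x_i),\phi_{jk}(x_h)\rangle .$$
For $C>0$ and $1\le q\le\infty$, the VSKL problem is
$$
\begin{aligned}
\min_{w,b,\xi}\quad&\frac12\Big\|\Big(\big(\textstyle\sum_k\|w_{jk}\|\big)^2\Big)_{j=1}^n\Big\|_q+C\sum_i\xi_i\\
\text{s.t.}\quad&y_i\Big(\sum_{j,k}\langle w_{jk},\phi_{jk}(x_i)\rangle-b\Big)\ge1-\xi_i,\qquad \xi_i\ge0\quad\forall i .
\end{aligned}\tag{1}
$$
Projecting $w_{jk}$ onto the span of the $\phi_{jk}(x_i)$ preserves the constraints and does not increase its norm. We may therefore take all spaces to be finite dimensional. The minimum is then attained, because the feasible sublevel sets are compact.

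### 2.1 The Dual Problem

Write $r=q^*$, so that $1/q+1/r=1$. We use $|x|$ for the Euclidean norm and put $\|x\|_A^2=x^\top Ax$. By convention $0/0=0$, and $a/0=\infty$ for $a>0$. Define
$$
\begin{aligned}
S&=\{\alpha\in[0,C]^m: y^\top\alpha=0\},\\
\Delta&=\{\gamma\in\mathbb R^n:\gamma\ge0,\ \|\gamma\|_r\le1\},\\
\Lambda&=\{\lambda\ge0:\textstyle\sum_k\lambda_{jk}=1\ \forall j\}.
\end{aligned}
$$
For $\lambda\in\Lambda$ let $A_j=\sum_k\lambda_{jk}Q_{jk}$, and set
$$
f_\lambda(\alpha,\gamma)=\mathbf 1^\top\alpha-\frac12\sum_j\frac{\|\alpha\|_{A_j}^2}{\gamma_j},
\qquad
G(\lambda)=\max_{\alpha\in S,\ \gamma\in\Delta}f_\lambda(\alpha,\gamma).
$$
The dual problem is to compute $G^*=\min_\Lambda G$. Allowing $\sum_k\lambda_{jk}\le1$ gives the same value, since $G$ is nonincreasing in each coordinate.

Given $\lambda$ and $\alpha$, put $D_j=\|\alpha\|_{A_j}^2$ and define $\gamma(\alpha)\in\Delta$ by
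$$
\gamma_j(\alpha)\propto D_j^{1/(r+1)},\qquad\|\gamma(\alpha)\|_r=1. \tag{2}
$$
If $r=\infty$ or $D=0$, this is read as $\gamma_j(\alpha)=n^{-1/r}$ for all $j$.

**Lemma 2.1** *Let $\gamma=\gamma(\alpha)$ and $u_j=D_j/\gamma_j^2$. Then $\eta^\top u\le\|u\|_q=\gamma^\top u$ for every $\eta\in\Delta$.*

**Proof** The inequality is Hölder's. The equality is clear if $r=\infty$ or $D=0$. Otherwise $D_j=c\gamma_j^{r+1}$ for some $c>0$. Thus $u_j=c\gamma_j^{r-1}$ on the support of $\gamma$ and $u_j=0$ elsewhere, and both sides equal $c$. ■

**Theorem 2.2** *The vector $\gamma(\alpha)$ maximizes $f_\lambda(\alpha,\cdot)$ over $\Delta$, and the optimal value of (1) is $G^*$.*

**Proof** Put $U_j=\sum_k\|w_{jk}\|^2/\lambda_{jk}$. By Cauchy–Schwarz, $U_j\ge(\sum_k\|w_{jk}\|)^2$, with equality when $\lambda_{jk}\propto\|w_{jk}\|$ within group $j$. So the value of (1) is $\min_\Lambda P(\lambda)$, where $P(\lambda)$ is the value of (1) with regularizer $\frac12\|U\|_q$, and with $w_{jk}$ fixed at $0$ whenever $\lambda_{jk}=0$.

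A program with a real-valued convex objective, affine constraints and finite value has no duality gap, and its dual is attained (Rockafellar, 1970, Theorem 28.2). Put $v_{jk}=\sum_i\alpha_iy_i\phi_{jk}(x_i)$, so that $D_j=\sum_k\lambda_{jk}\|v_{jk}\|^2$. Minimizing the Lagrangian over $b$ and $\xi\ge0$ gives
$$
P(\lambda)=\max_{\alpha\in S}\ \inf_w\Big\{\mathbf 1^\top\alpha+\tfrac12\|U\|_q-\langle w,v\rangle\Big\}.
$$
For every $\gamma\in\Delta$, Hölder's inequality and completion of the square give
$$
\tfrac12\|U\|_q-\langle w,v\rangle
\ \ge\ \sum_{j,k}\Big(\frac{\gamma_j\|w_{jk}\|^2}{2\lambda_{jk}}-\langle w_{jk},v_{jk}\rangle\Big)
\ \ge\ -\frac12\sum_j\frac{D_j}{\gamma_j}.
$$
The second inequality is tight exactly when $\gamma_jw_{jk}=\lambda_{jk}v_{jk}$ for all $j,k$, which is the usual relation between primal and dual solutions. Take $\gamma=\gamma(\alpha)$ and $w_{jk}=\lambda_{jk}v_{jk}/\gamma_j$. Then $U=u$, so the first inequality is also tight, by Lemma 2.1. Hence the infimum equals $f_\lambda(\alpha,\gamma(\alpha))=\max_\gamma f_\lambda(\alpha,\gamma)$, and $P=G$. ■

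## 3. Analysis of the Algorithm for the Dual

From now on we make the assumption of Aflalo et al. (2011, Proposition 3.1): for some $\mu>0$ and $0<\tau<1$,
$$
\tau\mu I\preceq Q_{jk}\preceq\mu I\qquad\forall j,k. \tag{3}
$$
The matrices $A_j$ satisfy the same bounds. For $\alpha\ne0$, any two of the $D_j$ therefore have ratio at least $\tau$, and (2) gives
$$
(\tau/n)^{1/r}\le\gamma_j(\alpha)\le(\tau n)^{-1/r}. \tag{4}
$$
We use the constants
$$
\kappa=(n/\tau)^{1/r},\qquad L=\tfrac12\kappa\mu mC^2,\qquad\theta=\frac{\tau}{2n\kappa}.
$$

### 3.1 Mirror Descent on $G$

For $\delta\ge0$, a *$\delta$-oracle* takes $\lambda\in\Lambda$ and returns a nonzero $\alpha\in S$ and $\gamma=\gamma(\alpha)$ such that $f_\lambda(\alpha,\gamma)\ge G(\lambda)-\delta$. The original analysis is the case $\delta=0$. Section 3.2 shows that BCA provides such an oracle.

> **Algorithm 1 (MD).** Start from $\lambda^1\in\Lambda$ with positive entries. For $t=1,2,\dots$, obtain $(\alpha_t,\gamma_t)$ from the oracle at $\lambda^t$, choose $s_t>0$, and set
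> $$g^t_{jk}=\frac{\alpha_t^\top Q_{jk}\alpha_t}{2\gamma_{t,j}},\qquad
> \lambda^{t+1}_{jk}=\frac{\lambda^t_{jk}\,e^{s_tg^t_{jk}}}{\sum_{h}\lambda^t_{jh}\,e^{s_tg^t_{jh}}}.$$

By (3) and (4), $0\le g^t_{jk}\le L$.[^1] Let $B=\max_{j,k}\log(1/\lambda^1_{jk})$. The uniform start $\lambda^1_{jk}=1/n_j$ gives $B=\log n_{\max}$.

[^1]: Only this property of $L$ is used, so $m$ may be replaced in $L$ by a bound $m_{sv}$ on the number of support vectors. The constant in the original appendix has the same dependence on $n$ and $\tau$. Its smaller power of $\mu m_{sv}C^2$ appears to be a slip, since $g$ is homogeneous of degree two in $\alpha$. The original pseudocode also prints $2g$ for $g$, which only rescales $s_t$.

**Proposition 3.1** *With a $\delta$-oracle and any positive step-sizes,*
$$
\min_{t\le T}G(\lambda^t)-G^*\ \le\ \delta+n\,\frac{B+\frac18\sum_{t\le T}s_t^2\|g^t\|_\infty^2}{\sum_{t\le T}s_t}. \tag{5}
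$$

**Proof** Let $\lambda^*$ minimize $G$. For every $\lambda$ we have $f_\lambda(\alpha_t,\gamma_t)=\mathbf 1^\top\alpha_t-\langle\lambda,g^t\rangle$. This is at most $G^*$ at $\lambda^*$ and at least $G(\lambda^t)-\delta$ at $\lambda^t$. Hence
$$
G(\lambda^t)-G^*-\delta\le\langle\lambda^*-\lambda^t,g^t\rangle. \tag{6}
$$
Fix $t$ and $j$, and let $\psi(s)=\log\sum_k\lambda^t_{jk}e^{sg^t_{jk}}$. Then $\psi(0)=0$ and $\psi'(0)=\langle\lambda^t_j,g^t_j\rangle$. Moreover $\psi''(s)$ is the variance of a random variable with values in $[0,\|g^t\|_\infty]$, so it is at most $\|g^t\|_\infty^2/4$. Taylor's formula gives Hoeffding's bound
$$
R_{tj}:=\psi(s_t)-s_t\langle\lambda^t_j,g^t_j\rangle\le s_t^2\|g^t\|_\infty^2/8 .
$$
The update rule telescopes to
$$
\sum_{t\le T}\Big(s_t\big(g^t_{jk}-\langle\lambda^t_j,g^t_j\rangle\big)-R_{tj}\Big)=\log\frac{\lambda^{T+1}_{jk}}{\lambda^1_{jk}}\le B .
$$
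Multiply by $\lambda^*_{jk}$, sum over $j$ and $k$, and use (6):
$$
\sum_{t\le T}s_t\big(G(\lambda^t)-G^*-\delta\big)\le nB+\sum_{t\le T}\sum_jR_{tj}. \tag{7}
$$
Dividing by $\sum_{t\le T} s_t$ gives (5). ■

### 3.2 The Oracle

Fix $\lambda\in\Lambda$, and write $f=f_\lambda$ and $F(\alpha)=f(\alpha,\gamma(\alpha))$.

> **Algorithm 2 (BCA).** Start from $\gamma^0\in\Delta$ with positive entries. For $\ell=1,2,\dots$, set
> $$\alpha^\ell=\operatorname*{argmax}_{\alpha\in S}f(\alpha,\gamma^{\ell-1})\quad\text{(an SVM)},\qquad\gamma^\ell=\gamma(\alpha^\ell).$$

Since both labels occur, $S$ contains a nonzero vector. When $\gamma$ is positive, $f(\cdot,\gamma)$ is positive at small positive multiples of that vector. By induction, $\alpha^\ell\ne0$, $\gamma^\ell>0$ and $F(\alpha^\ell)>0$ for all $\ell\ge1$. By (2) and (4), $F$ is continuous on the compact set $S$. So $f$ attains its maximum, and every maximizer has $\alpha\ne0$.

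#### 3.2.1 THE GAIN FROM CHANGING THE GROUP WEIGHTS

Expanding the squares shows that, for $a,a'>0$,
$$
\frac{\|\beta\|_A^2}{a}-\frac{\|\beta\|_A^2}{a'}
=\frac{\|\beta-\alpha\|_A^2}{a}-\frac{\|\beta-\frac{a'}{a}\alpha\|_A^2}{a'}+(a'-a)\frac{\|\alpha\|_A^2}{a^2}. \tag{8}
$$
This is the familiar tangent inequality for a quadratic-over-linear function, with its remainder kept.

**Lemma 3.2** *Let $\alpha\ne0$, $\gamma=\gamma(\alpha)$ and $H=\sum_jA_j/\gamma_j$. Then $\gamma$ is the only maximizer of $f(\alpha,\cdot)$ over $\Delta$, and for every $\beta\neq0$,*
$$
F(\beta)\le f(\beta,\gamma)+\big(\tfrac12-\theta\big)\|\beta-\alpha\|_H^2 .
$$

**Proof** Let $\eta\in\Delta$ be positive and put $\rho_j=\eta_j/\gamma_j$. Sum (8) over $j$, with $(A,a,a')=(A_j,\gamma_j,\eta_j)$. The last terms add up to $(\eta-\gamma)^\top u$, which is nonpositive by Lemma 2.1. Hence
$$
2f(\beta,\eta)-2f(\beta,\gamma)\le\|\beta-\alpha\|_H^2-\sum_j\frac{\|\beta-\rho_j\alpha\|_{A_j}^2}{\eta_j}. \tag{9}
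$$
For $\beta=\alpha$, the right side is negative unless $\eta=\gamma$. A weight vector with a zero entry gives $f(\alpha,\cdot)=-\infty$, so the first claim follows.

Now take $\eta=\gamma(\beta)$. Since $\|\eta\|_r=\|\gamma\|_r$, we have $\min_j\rho_j\le1\le\max_j\rho_j$. The function $\rho\mapsto|\beta-\rho\alpha|$ is convex, so $|\beta-\rho_j\alpha|\ge|\beta-\alpha|$ for some $j$. As $\eta_j\le1$ and $H\preceq n\kappa\mu I$, that single term of the sum in (9) is at least
$$
\tau\mu|\beta-\alpha|^2\ge2\theta\|\beta-\alpha\|_H^2 .\qquad■
$$

#### 3.2.2 CONVERGENCE OF BCA

**Proposition 3.3** *The function $f$ has a unique maximizer on $S\times\Delta$, and $(\alpha^\ell,\gamma^\ell)$ converges to it. The gaps $e_\ell=G(\lambda)-F(\alpha^\ell)$ satisfy $e_{\ell+1}\le(1-\theta)e_\ell$.*

**Proof** Let $(\alpha^*,\gamma^*)$ be any maximizer. Put $d=\alpha^*-\alpha^\ell$ and $H=\sum_jA_j/\gamma^\ell_j$. The point $\alpha^\ell+\theta d$ is feasible for the next SVM, whose objective is a quadratic with Hessian $-H$. Therefore
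$$
\begin{aligned}
F(\alpha^{\ell+1})&\ge f(\alpha^{\ell+1},\gamma^\ell)\ge f(\alpha^\ell+\theta d,\gamma^\ell)\\
&=(1-\theta)F(\alpha^\ell)+\theta f(\alpha^*,\gamma^\ell)+\tfrac12\theta(1-\theta)\|d\|_H^2\\
&\ge(1-\theta)F(\alpha^\ell)+\theta G(\lambda)+\tfrac12\theta^2\|d\|_H^2,
\end{aligned}
$$
where the last step is Lemma 3.2 with $\beta=\alpha^*$. Since $H\succeq\tau\mu I$, this gives
$$
e_{\ell+1}+\tfrac12\theta^2\tau\mu\,|\alpha^*-\alpha^\ell|^2\le(1-\theta)e_\ell .
$$
Thus $e_\ell\to0$ at the stated rate, and $\alpha^\ell\to\alpha^*$. By continuity and Lemma 3.2, $\gamma^\ell\to\gamma(\alpha^*)=\gamma^*$. The maximizer was arbitrary and a sequence has only one limit, so the maximizer is unique. ■

### 3.3 The Complete Procedure

The `mirrorVSKL` algorithm is Algorithm 1 with Algorithm 2 as its oracle. If $n_{\max}=1$, then $\Lambda$ is a single point and one oracle call solves the problem. In discussing step-sizes we therefore assume $n_{\max}\ge2$.

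**Theorem 3.4** *Assume (3), and let $1\le q\le\infty$. For every $\lambda\in\Lambda$, BCA converges to the unique maximizer of $f_\lambda$. With this limit as the oracle, the following hold.*

1. *If $s_t\to0$ and $\sum_ts_t=\infty$, then $\min_{t\le T}G(\lambda^t)$ converges to $G^*$, the optimal value of (1).*
2. *From the uniform start, $T$ steps of size $\sqrt{2\log n_{\max}}/(L\sqrt T)$ give*
$$
\min_{t\le T}G(\lambda^t)-G^*\le nL\sqrt{\frac{\log n_{\max}}{T}} .
$$
*Hence accuracy $\varepsilon$ is reached with*
$$T=\lceil n^2L^2\log n_{\max}/\varepsilon^2\rceil=O\big(n^{2+2/q^*}\log n_{\max}/\varepsilon^2\big),$$
*where the implied constant depends on $\tau$ and $\mu mC^2$.*

*If BCA is instead stopped after $1+\lceil\theta^{-1}\log(mC/\delta)\rceil$ rounds, where $0<\delta<mC$, the error bound in part 2 increases by $\delta$.*

**Proof** Proposition 3.3 gives the claim about BCA and supplies a $0$-oracle. Theorem 2.2 identifies $G^*$. In part 1 we have $\sum_{t\le T}s_t^2/\sum_{t\le T}s_t\to0$, so (5) gives convergence. In part 2, the right side of (5) is at most $\frac{5}{4\sqrt2}nL\sqrt{B/T}$, and $5<4\sqrt2$. Finally, $e_1\le G(\lambda)\le mC$, so the truncated BCA is a $\delta$-oracle by Proposition 3.3. ■

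In counting operations, Aflalo et al. treat $n$ and $L$ as constants, charge $O(m^2)$ for an SVM, and assume on experimental grounds that BCA takes a bounded number of rounds. Under these conventions an iteration costs $O(m^2n_{\rm tot})$, where $n_{\rm tot}=\sum_jn_j$. Part 2 then gives their total of $O(m^2n_{\rm tot}\log n_{\max}/\varepsilon^2)$. The last statement of the theorem supplies a proved logarithmic bound on the number of rounds. It also covers the approximate sub-gradients whose analysis they left open.

## 4. Conclusions

The convergence of the inner loop of `mirrorVSKL` follows from identity (8) and a comparison of two weight vectors of equal norm. A single inequality gives global optimality, uniqueness, convergence of the whole sequence and a geometric rate. The equality case of Hölder's inequality used in that argument also yields the dual without a minimax theorem. The outer loop needs only a telescoping sum of logarithms.

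## Appendix A. Decreasing Step-Sizes

Theorem 3.4 obtains the iteration bound with a step-size tuned to the horizon $T$. Aflalo et al. (2011, Section 3.2.1) write their step-sizes with the running index, in the form
$$
s_t=\frac{c}{M_t\sqrt t},\qquad M_t=L\ \text{ or }\ M_t=\|g^t\|_\infty, \tag{10}
$$
where $c$ is a constant multiple of $\sqrt{\log n_{\max}}$. Substituting (10) into (5), or into the general MD estimate they quote, leaves an extra factor $\log T$. Here we remove that factor, at the price of a constant depending on $\tau$. As is usual for smooth problems (see Bauschke et al., 2017), the remainders are charged to the decrease of the objective. Throughout, $\delta=0$ and $R_t=\sum_jR_{tj}$, which is nonnegative by Jensen's inequality.

**Lemma A.1** *If $s_t\|g^t\|_\infty\le\frac14$, then $R_t\le2\tau^{-2}s_t\big(G(\lambda^t)-G(\lambda^{t+1})\big)$.*

**Proof** Write $\lambda,\alpha,\gamma,g,H$ for the quantities at step $t$, and $\lambda',\beta,\eta$ for the iterate and oracle output at step $t+1$. Put $\rho_j=\eta_j/\gamma_j$, which is at least $\tau^2$ by (4). Sum (8) with $(A,a,a')=(Q_{jk},\gamma_j/\lambda_{jk},\eta_j/\lambda'_{jk})$ and discard the subtracted squares on the right:
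$$
G(\lambda')\le f_\lambda(\beta,\gamma)+\tfrac12\|\beta-\alpha\|_H^2+\sum_{j,k}\lambda_{jk}g_{jk}\Big(\rho_j\frac{\lambda_{jk}}{\lambda'_{jk}}-1\Big).
$$
The first two terms add up to $G(\lambda)+(\mathbf 1-H\alpha)^\top(\beta-\alpha)$, which is at most $G(\lambda)$ by optimality of $\alpha$. Lemma 2.1 gives $\sum_{j,k}\lambda_{jk}g_{jk}(\rho_j-1)=\frac12(\eta-\gamma)^\top u\le0$. Therefore
$$
G(\lambda)-G(\lambda')\ge\sum_j\rho_j\sum_k\lambda_{jk}g_{jk}\big(1-\lambda_{jk}/\lambda'_{jk}\big).
$$
Fix $j$. Let $X$ and $Y$ be independent copies of $s_tg_{jk}$, with $k$ drawn from $\lambda_j$. They lie in $[0,\frac14]$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the inner sum multiplied by $s_t$ is
$$
\mathbb E\big[X(1-e^{Y-X})\big]\ge\mathbb E[X(X-Y)]-\tfrac14\mathbb E(X-Y)^2=\tfrac12\operatorname{Var}X .
$$
The same bound on $e^z$ gives $R_{tj}=\log\mathbb Ee^{X-\mathbb EX}\le\operatorname{Var}X$. Summing over $j$ proves the claim. ■

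**Proposition A.2** *For the step-sizes (10),*
$$
\min_{t\le T}G(\lambda^t)-G^*\le\frac{nL}{c\sqrt T}\Big(B+8c^2+\frac{\nu}{2\tau^2}\Big),
$$
*where $\nu=1$ for the first choice of $M_t$ and $\nu=4\tau^{-9}$ for the second. From the uniform start, this is $O(nL\sqrt{\log n_{\max}/T})$.*

**Proof** We first check that $M_t\le\nu M_{t'}$ for all $t,t'$. Only the second choice needs proof. By (3) and (4), the eigenvalues of $H/(\mu n^{1+1/r})$ and the number $2\|g\|_\infty/(\mu n^{1/r}|\alpha|^2)$ lie in $[\tau^2,\tau^{-1}]$ at every step. Let $(\alpha,H)$ and $(\alpha',H')$ belong to two steps. Adding their first-order optimality conditions gives
$$\|\alpha\|_H^2+\|\alpha'\|_{H'}^2\le\alpha^\top(H+H')\alpha'.$$
Hence $|\alpha|\le2\tau^{-3}|\alpha'|$, and $M_t\le4\tau^{-9}M_{t'}$.

Let $t_0=\lceil16c^2\rceil$. For $t<t_0$ use $R_t\le ns_t\|g^t\|_\infty\le nc/\sqrt t$. These terms total at most $8nc^2$.

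For $t\ge t_0$, Lemma A.1 applies and $s_t\le\nu/(4M_{t_0})$. By (6), $G(\lambda^{t_0})-G^*\le nM_{t_0}$. Telescoping bounds the total of these terms by $n\nu/(2\tau^2)$. Now apply (7) with $\sum_{t\le T}s_t\ge c\sqrt T/L$. ■

With the constant step $s_t=1/(4L)$, Lemma A.1 applies from the start. The same telescoping then gives the faster bound $4nL\big(B+1/(2\tau^2)\big)/T$.
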